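\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Private Decentralized Online Personalized Mean Estimation with Byzantine Agents: Tight Cumulative Error Bounds on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a connected graph receive independent streams of samples in $[0,1]$, and each tracks its own mean under sample-level $\epsilon$-differential privacy, $\epsilon\le1$. They do not know who shares their mean, and a fixed unknown set of agents, of any size, is Byzantine. There are no signatures. We show that, on a known graph with one-bit messages, the cumulative mean squared error of each honest agent exceeds that of ideal pooling by an amount that does not grow with time. Ideal pooling averages the raw data of all same-mean agents reachable along honest paths. For every graph, the minimax excess is of order $\ln(N/\epsilon)$, up to universal multiplicative and additive constants, where $N$ is the number of \emph{induced paths} starting at the agent. With $M$ agents and $m$ links between honest and Byzantine agents, the excess is also $O(m+\ln(M/\epsilon))$. The algorithm needs no gap between the means, but it uses exponential computation. A second algorithm exchanges only current estimates and does work linear in the degree. Over $T$ rounds, it matches ideal pooling within any connected set of honest same-mean agents up to $O(\sqrt{\ln T})$.
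\end{abstract}

\section{Introduction}

An agent that learns from a slow data stream has much to gain from agents with the same task, provided that it can tell who they are. In a decentralized network it has only their messages to go by, and most of these arrive through intermediaries. Even when everybody is truthful, optimal collaboration depends on the distances between the agents' tasks \cite{Even}, which are seldom known.

Collaborative online personalized mean estimation (ColME) \cite{Asadi} is the basic model for this question. Agents with equal means form unknown classes, and each agent wants the accuracy of its pooled class. Sparse communication graphs were added in \cite{Galante} and differential privacy (DP) in \cite{Yak24}. Yakimenka, Lin, Rosnes, and Kliewer \cite{Yak25} combined the two. Given an oracle for the classes, their algorithm has asymptotic mean squared error (MSE) $2(\sigma^2+\sigma_{\mathrm{DP}}^2)/(nt)$ at time $t$ on a connected class of size $n\ge3$, where $\sigma^2$ and $\sigma_{\mathrm{DP}}^2$ are the data and noise variances. The ideal value is $\sigma^2/(nt)$.

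These works choose collaborators by testing whether two reported means are close, and they assume that everybody follows the protocol. An agent that stays just inside the acceptance region is never rejected, yet it biases the estimate. Robust estimators leave a bias of the same order in $t$: with a fraction $\alpha$ of corrupt sources, each holding $t$ samples, a worst-case MSE of order $\alpha^2/t$ is unavoidable \cite{QV,Yin}. Robust gossip also needs a bound on the weight of the corrupt neighbors \cite{He,Gaucher}. Personalization adds a further difficulty, since an honest relay cannot check reports about another class against its own data.

We ask how much an agent must lose, over its whole lifetime, to privacy, the graph, unknown classes, and untrusted peers together. The answer is a bounded amount, because in the online setting later samples expose earlier lies. For data in $[0,1]$, $\epsilon\le1$, a fixed set of Byzantine agents, and no signatures, we prove the following.
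\begin{itemize}
\item On a known graph, every honest agent $a$ can match the cumulative MSE of ideal pooling, with the exact leading constant, up to an additive $O(\ln(N_a/\epsilon))$. Here $N_a$ counts the induced paths starting at $a$. The excess is also $O(\ln(M/\epsilon))$ plus $O(1)$ per link to a Byzantine agent (Theorem~\ref{thm:main}). The same algorithm adapts to unknown distances between unequal means (Corollary~\ref{cor:dist}). It sends one bit per link per round, but it is not computationally efficient.
\item A lightweight algorithm needs no knowledge of the graph or the variances. It attains the ideal benchmark of \cite{Yak25}, pooling within a connected same-mean set, up to an additive $O(\sqrt{\ln T})$ in cumulative MSE (Theorem~\ref{thm:light}).
\item With an unrestricted number of Byzantine agents, the order $\ln(N_a/\epsilon)$ is optimal on \emph{every} graph. Moreover, an adversary can remove nearly all collaborative gain over an arbitrarily late time window when $N_a$ is large. Thus the cumulative guarantee cannot be replaced by one at each time (Theorem~\ref{thm:lower}).
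\end{itemize}

The closest work in method is that of Christiano \cite{Christiano}. He treats subsets of users as specialists \cite{FSSW} and obtains regret of order $\sqrt T$ for the total loss of an honest group with a shared bulletin board. We run such a reduction inside a single agent, over relay paths, and add a second layer that turns the group guarantee into an individual one. Using trusted data to select among untrusted candidates is the semi-verified approach of \cite{CSV}. Theorem~\ref{thm:light} adapts the principle that agreement implies aggregation, developed for honest learners on acyclic networks in \cite{KRR}; see also \cite{Bateni}. Our converse uses a simulation argument in the style of \cite{FLM}. We are not aware of an earlier bounded-regret guarantee for this problem, or of a characterization by induced paths.

\section{Preliminaries}

\subsection{Notation}
We write $[n]\triangleq\{1,\dots,n\}$. To \emph{clip} a number to an interval is to replace it by the nearest point of the interval. The constants $c,C,C_0>0$, and those in $O(\cdot)$, are universal unless stated otherwise.

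\subsection{Differential Privacy}
As in \cite{Yak24,Yak25}, the protected unit is one sample. Throughout, $0<\epsilon\le1$.

\begin{definition}
A protocol is $\epsilon$-DP if the following holds for every agent $b$ that follows it, and for all strategies of the other agents that access $b$ only through its messages. Changing one sample of $b$ changes the probability of any event in the joint view of the other agents by a factor of at most $\mathrm e^\epsilon$.
\end{definition}

\begin{lemma}\label{lem:dp}
The sum $s$ of $\ell$ numbers in $[0,1]$ has an integer-valued $\epsilon$-DP release $U\in[-2/\epsilon,\ell+2/\epsilon]$ with mean $s$ and variance at most $3/\epsilon^2$.
\end{lemma}
\begin{IEEEproof}
Add Laplace noise of scale $1/\epsilon$ to $s$, which is $\epsilon$-DP \cite{DMNS}. Replace a result below $0$ by $-1/\epsilon$, and a result above $\ell$ by $\ell+1/\epsilon$. These are the conditional means of the two tails, whatever $s$ is. Hence the mean is unchanged and the variance stays at most $2/\epsilon^2$. Finally, round at random and without bias to an adjacent integer, which adds at most $1/4$ to the variance.
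\end{IEEEproof}

\subsection{Multiplicative Weights}
The first lemma is the standard analysis of the Prod update \cite{CMS,GSE}.

\begin{lemma}\label{lem:prod}
Let positive weights satisfy $\sum_iw_{i,1}\le1$ and $w_{i,k+1}=w_{i,k}(1+r_{i,k})$, where $|r_{i,k}|\le1/2$ and $\sum_iw_{i,k}r_{i,k}=0$. Then $\sum_{k\le n}(r_{i,k}-r_{i,k}^2)\le\ln(1/w_{i,1})$ for all $i$ and $n$.
\end{lemma}
\begin{IEEEproof}
The total weight is conserved, so $w_{i,n+1}\le1$. Take logarithms and use $\ln(1+r)\ge r-r^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:step}
Let $Y_1,\dots,Y_n$ be independent, with means $\mu_i$ and variances at most $1/\ell$. Let $q,\mu,p_1,\dots,p_n$ be reals with $\ell\sum_i(\mu_i-p_i)^2\le1$. Then $r=\frac\ell8\sum_i(q-p_i)(Y_i-p_i)$ satisfies
\[
\E[r-r^2]\ge\frac{\ell}{16}\sum_{i=1}^n\bigl[(p_i-\mu)^2-(q-\mu)^2-2(\mu_i-\mu)^2\bigr].
\]
\end{lemma}
\begin{IEEEproof}
Let $D=\ell\sum_i(q-p_i)^2$. Independence gives $\operatorname{Var}r\le D/64$, and Cauchy--Schwarz gives $(\E r)^2\le D/64$. So $\E r^2\le D/32$. Also,
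\begin{align*}
2(q-p_i)(\mu_i-p_i)&=(p_i-\mu)^2-(q-\mu)^2+(q-p_i)^2+2(q-p_i)(\mu_i-\mu)\\
&\ge(p_i-\mu)^2-(q-\mu)^2+\tfrac12(q-p_i)^2-2(\mu_i-\mu)^2.
\end{align*}
Thus $\E r$ is at least the claimed bound plus $D/32$.
\end{IEEEproof}

\subsection{Induced Paths}
Let $\set G=([M],\set E)$ be a connected undirected graph with $M\ge2$. A path is \emph{induced} if no edge of $\set G$ joins two of its nonconsecutive vertices. Let $N_a$ be the number of induced paths starting at $a$, including the trivial path $(a)$. Shortest paths are induced, and an induced path from $a$ is determined by its vertex set. Hence $M\le N_a\le2^{M-1}$. The next lemma uses random elements of the cycle space, as in \cite{PT}.

\begin{lemma}\label{lem:paths}
For every $a$ there is a list $Q_1=(a),Q_2,\dots$ of distinct induced paths from $a$ with the following property. Let $\set U\ni a$ be a connected vertex set with $m$ outgoing edges. Then every $b\in\set U$ is the endpoint of some $Q_i$ that lies inside $\set U$ and has $i\le\min\{N_a,4M^22^m\}$.
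\end{lemma}
\begin{IEEEproof}
Fix $b\ne a$ and $m$. The edge sets whose odd-degree vertices are exactly $a$ and $b$ form a nonempty affine space over $\mathbb F_2$. Draw one uniformly. It contains a path from $a$ to $b$, which we shorten to an induced path on a subset of its vertices.

Let $\set U\ni a,b$ be connected with $m$ outgoing edges. Omitting these edges imposes $m$ linear equations on the random edge set. They have a solution, namely any path from $a$ to $b$ inside $\set U$. So they hold with probability at least $2^{-m}$, and then the resulting path lies inside $\set U$.

Among $2M2^m$ independent draws, all fail with probability at most $\mathrm e^{-2M}$. There are at most $2^M$ sets $\set U$, so some choice of draws serves them all. List $(a)$ first, then these paths for all $b$ in the order $m=0,1,\dots,|\set E|$, and delete repetitions. At most $4M^22^m$ paths are listed up to stage $m$, and at most $N_a$ in total.
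\end{IEEEproof}

\subsection{A Family With Known Variance}
For $|\theta|\le1/16$, let $\set D_\theta$ give the points $0,\frac12,1$ the probabilities
\[
\tfrac14-\theta+2\theta^2,\qquad\tfrac12-4\theta^2,\qquad\tfrac14+\theta+2\theta^2 .
\]
Its mean is $\frac12+\theta$ and its variance is $\frac18$. With $u=4\theta$ and the concave function $g(x)=x/(1+x)$, its Fisher information is
\[
J(\theta)=8\Bigl[g((1+u)^2)+g((1-u)^2)+\frac{2u^2}{2-u^2}\Bigr]\le8\Bigl[2g(1+u^2)+\frac32u^2\Bigr]\le8+256\theta^2.
\]
For $0<h\le1/16$, let $\nu$ be the prior with density $h^{-1}\cos^2(\pi\theta/(2h))$ on $[-h,h]$. Its Fisher information is $\pi^2/h^2$. By the van Trees inequality \cite{GL}, every randomized estimator $\hat\theta$ based on $t$ samples satisfies
\begin{equation}\label{eq:vt}
\int\E_\theta(\hat\theta-\theta)^2\,\mathrm d\nu\ge\frac1{t\int J\,\mathrm d\nu+\pi^2/h^2}\ge\beta_h(t)\triangleq\frac1{(8+256h^2)t+\pi^2/h^2}.
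\end{equation}

\begin{lemma}\label{lem:grid}
Split $[-h,h]$ into $L$ equal cells, with midpoints $\theta_i$ and prior masses $\nu_i$. Every randomized estimator based on $t$ samples satisfies
\[
\sum_{i=1}^L\nu_i\,\E_{\theta_i}(\hat\theta-\theta_i)^2\ge\beta_h(t)-\frac{4h^2(1+3h\sqrt t)}L .
\]
\end{lemma}
\begin{IEEEproof}
Clip $\hat\theta$ to $[-h,h]$, so that the loss is at most $4h^2$. For $\theta$ in cell $i$ we have $|\theta-\theta_i|\le h/L$, and replacing $\theta$ by $\theta_i$ changes the loss by at most $4h^2/L$. The three probabilities are at least $3/16$, and their derivatives are at most $\frac54,\frac12,\frac54$ in absolute value. Hence $\mathrm{KL}(\set D_\theta\|\set D_{\theta_i})\le\chi^2(\set D_\theta\|\set D_{\theta_i})\le18h^2/L^2$. By Pinsker's inequality, the two laws of $t$ samples are within total variation distance $3h\sqrt t/L$. Now apply \eqref{eq:vt}.
\end{IEEEproof}

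\section{Model and Algorithms}

\subsection{System Model (Problem Formulation)}
The agents are the vertices of $\set G$. A fixed unknown set $\set H\subseteq[M]$ of them is \emph{honest}. In round $t=1,2,\dots$, each honest agent $b$ obtains a sample $X_b^{(t)}\in[0,1]$, exchanges one message with each neighbor, and forms an estimate $\hat\mu_b^{(t)}$ for its own use. Its outgoing messages depend on its samples so far, its private coins, and messages from earlier rounds. All samples are independent. Those of $b$ have a common unknown distribution with mean $\mu_b$ and variance $\sigma_b^2$, and their running average is $\bar X_b^{(t)}$.

An adversary controls all other agents, called \emph{Byzantine}, and may send arbitrary and different messages on their links. In the accuracy guarantees, it knows the distributions and everything generated so far, but not future samples or coins. There are no signatures or shared keys. A \emph{scenario} consists of $\set H$, the distributions, and the adversary's strategy.

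For $a\in\set H$, let $\set H_a$ be the component of $a$ in the subgraph induced by $\set H$, and let $m_a$ be the number of edges leaving $\set H_a$. The adversary can block all information from outside $\set H_a$. The usable class of $a$ is therefore
\[
\set S_a\triangleq\{b\in\set H_a:\mu_b=\mu_a\}.
\]
When all agents are honest, $\set S_a$ contains the same-class component used in \cite{Yak25}. It can be larger, because we let other classes relay.

Fix public weights $\omega_b>0$. For nonempty $\set S\subseteq\set H$, the weighted average of the $\bar X_b^{(t)}$, $b\in\set S$, has variance $v_{\set S}/t$, where
\[
v_{\set S}\triangleq\frac{\sum_{b\in\set S}\omega_b^2\sigma_b^2}{(\sum_{b\in\set S}\omega_b)^2}.
\]
Equal weights and a common variance $\sigma^2$ give $v_{\set S}=\sigma^2/|\set S|$. If the variances are positive and public, as they are assumed public in \cite{Yak25}, then $\omega_b=\sigma_b^{-2}$ gives $v_{\set S}=(\sum_{b\in\set S}\sigma_b^{-2})^{-1}$. The goal of agent $a$ is a small \emph{regret} against ideal pooling,
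\[
R_a(T)\triangleq\sum_{t=1}^T\Bigl(\E(\hat\mu_a^{(t)}-\mu_a)^2-\frac{v_{\set S_a}}t\Bigr).
\]
For comparison, the local estimate has regret $(\sigma_a^2-v_{\set S_a})\ln T+O(1)$.

\subsection{Audited-ColME Algorithm}
Here all agents know $\set G$ and the lists of Lemma~\ref{lem:paths}. Time is divided into blocks. Block $k$ has length $\ell_k=\lceil\sqrt k\,\rceil$ and ends at time $t_k=\ell_1+\dots+\ell_k=\Theta(k^{3/2})$. At that time, each agent $b$ computes the release $U_{b,k}$ of its block sum by Lemma~\ref{lem:dp}, and sets $V_{b,k}=U_{b,1}+\dots+U_{b,k}$.

Let $\kappa(i)=C_0(iM/\epsilon)^5$, with $C_0$ sufficiently large. During block $k+1$, for each destination $a$ and each path $Q_i$ in its list with $\kappa(i)\le k+2$, the endpoint $b(i)$ of $Q_i$ sends the report $(U_{b(i),k},V_{b(i),k})$ to $a$ along $Q_i$.

One bit per link per round suffices. If $n\ge1$ indices satisfy $\kappa(i)\le k+2$, then $nM/\epsilon\le((k+2)/C_0)^{1/5}$, and a report has $O(\ln k)$ bits. Sending all reports one hop at a time, on a fixed schedule, takes $O(nM^2\ln k)=O((k/C_0)^{2/5}\ln k)\le\ell_{k+1}$ rounds. Missing bits are read as zero.

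Let $(\tilde U_{i,k},\tilde V_{i,k})$ be what $a$ receives along $Q_i$, and let $Y_{i,k}$ be $\tilde U_{i,k}/\ell_k$ clipped to $[-1,2]$. Agent $a$ also forms its own confidence interval
\[
I_k=\bigl[\bar X_a^{(t_{k-1})}-\rho_k,\ \bar X_a^{(t_{k-1})}+\rho_k\bigr]\cap[0,1],\qquad\rho_k=\sqrt{\frac{\ln t_{k-1}}{t_{k-1}}}.
\]
Since $\ell_k\rho_k=O(k^{-1/5})$, we can choose $C_0$ so that for $k\ge\kappa(1)$ the radius $\rho_k$ decreases and
\begin{equation}\label{eq:large}
\ell_k\ge4/\epsilon^2,\qquad M\ell_k\rho_k\le1,\qquad\rho_k\le1/16 .
\end{equation}

\subsection{Decision Rule}
Agent $a$ does not accept or reject other agents. It weighs \emph{coalitions}, which are nonempty sets $A$ of at most $M$ path indices. The usual bound for selecting among coalitions with the data of $a$ alone grows linearly in $|A|$. We therefore score each coalition on the new reports of \emph{its own members}. An honest coalition then collects evidence $|A|$ times faster. Dishonest members can inflate their coalitions' scores, so this first layer only produces one forecast per path. A second layer scores these forecasts on the data of $a$.

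The first layer has a weight for every pair $(A,j)$ with $j\ge1$ and $2^j\ge\kappa(\max A)$. The second has a weight for every pair $(i,j)$ with $j\ge1$ and $2^j\ge\kappa(i)$. The initial weights are
\[
w_{A,j}=\frac1{j(j+1)}\prod_{i\in A}\frac1{4i^2},\qquad u_{i,j}=\frac1{j(j+1)}\cdot\frac1{4i^2}.
\]
Each family has total weight at most $\mathrm e^{\pi^2/24}-1<1$. A pair is \emph{awake} in block $k$ if $2^j\le k$. Until the first pair wakes up, $a$ outputs $\bar X_a^{(t)}$. After that, it proceeds as follows in block $k$.

\begin{enumerate}
\item Each awake coalition forecasts
\[
q_{A,k}=\frac{\sum_{i\in A}\omega_{b(i)}\tilde V_{i,k-2}}{t_{k-2}\sum_{i\in A}\omega_{b(i)}},\quad\text{clipped to }I_k .
\]
\item Each awake path $i$ forecasts $p_{i,k}$, the $w$-weighted average of $q_{A,k}$ over the awake pairs $(A,j)$ with $i\in A$.
\item Throughout the block, $a$ outputs $p_k$, the $u$-weighted average of $p_{i,k}$ over the awake pairs $(i,j)$.
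\item When the reports on block $k$ arrive, the weights of the pairs awake in block $k$ are updated by $w_{A,j}\gets w_{A,j}(1+r_{A,k})$ and $u_{i,j}\gets u_{i,j}(1+s_{i,k})$, where
\[
r_{A,k}=\frac{\ell_k}8\sum_{i\in A}(q_{A,k}-p_{i,k})(Y_{i,k}-p_{i,k}),\qquad
s_{i,k}=\frac{\ell_k}8(p_{i,k}-p_k)(Y_{1,k}-p_k).
\]
\end{enumerate}
Reports arrive one block late, so odd and even blocks use separate copies of all weights. The update from block $k$ is thus first used in block $k+2$. All forecasts for block $k$ are determined by time $t_{k-1}$.

\subsection{Agreement-ColME Algorithm}
Here an agent $b$ knows only $\epsilon$ and its degree $d_b$. It applies Lemma~\ref{lem:dp} at level $\epsilon/2$ in two ways.
\begin{itemize}
\item Each single sample gives a release $Z_b^{(t)}$, which is within $B=1+4/\epsilon$ of every point of $[0,1]$.
\item The block sums give $V_{b,k}$ as above. For $t$ in block $k\ge2$, let $x_b^{(t)}$ be $V_{b,k-1}/t_{k-1}$ clipped to $[0,1]$. Let $x_b^{(1)}=\frac12$.
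\end{itemize}

\emph{Epoch} $j\ge0$ consists of the rounds with $4^j\le1+\ln t<4^{j+1}$. Agent $b$ has $d_b+2$ advisers with values $q_i$ and rates $\eta_i$. Its own previous estimate and the previous message of each neighbor, clipped to $[0,1]$, have rate $\eta=1/(4B^2)$; missing values are read as $\frac12$. The last adviser is $x_b^{(t)}$, with rate $2^{-j}\eta$. All weights are reset to $1/(d_b+2)$ when an epoch starts. In round $t$, the agent outputs and broadcasts $p_b^{(t)}$ and then updates its weights:
\[
p_b^{(t)}=\frac{\sum_i\eta_iw_iq_i}{\sum_i\eta_iw_i},\qquad
w_i\gets w_i\bigl(1+\eta_i(q_i-p_b^{(t)})(Z_b^{(t)}-p_b^{(t)})\bigr).
\]
This takes $O(d_b)$ operations and one real-valued broadcast per round.

\section{Privacy and Convergence}

\subsection{Privacy}
In both algorithms, the messages of an agent are functions of its releases and of the messages it has received. In Audited-ColME, each sample enters one release at level $\epsilon$, and the estimates are never sent. In Agreement-ColME, each sample enters two releases at level $\epsilon/2$. Both algorithms are therefore $\epsilon$-DP.

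\subsection{Convergence}
Let $K_a\triangleq\min\{N_a,4M^22^{m_a}\}$ and $\Delta_{\set S}\triangleq\max_{b\in\set S}|\mu_b-\mu_a|$.

\begin{theorem}\label{thm:main}
For every connected graph, every scenario, every honest agent $a$, every nonempty $\set S\subseteq\set H_a$, and all $1\le T_0\le T$, Audited-ColME satisfies
\[
\sum_{t=T_0}^T\E(\hat\mu_a^{(t)}-\mu_a)^2\le\sum_{t=T_0}^T\Bigl(\frac{v_{\set S}}t+3\Delta_{\set S}^2\Bigr)+C\Bigl(\ln\frac{K_a}\epsilon+\ln\ln(3T_0)\Bigr).
\]
In particular, uniformly in $T$,
\[
R_a(T)\le O\bigl(\min\{\ln N_a,\ m_a+\ln M\}+\ln(1/\epsilon)\bigr).
\]
\end{theorem}

\begin{IEEEproof}
Write $\mu=\mu_a$, $K=K_a\ge M$, $\Delta=\Delta_{\set S}$, and $n=|\set S|$. By Lemma~\ref{lem:paths}, there is a coalition $A\subseteq[K]$ consisting of one path inside $\set H_a$ to each member of $\set S$. For $\set S=\{a\}$ it is $\{1\}$. We first show that, whenever $\kappa(\max A)\le2^j\le k'$ and $\Delta\le2\rho_{k'}$,
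\begin{equation}\label{eq:claim}
\sum_{k=2^j}^{k'}\ell_k\E(p_k-\mu)^2\le\sum_{t=t_{2^j-1}+1}^{t_{k'}}\Bigl(\frac{v_{\set S}}t+3\Delta^2\Bigr)+O(\ln(Kj)).
\end{equation}
In Steps 1--3, sums over $k$ run from $2^j$ to $k'$.

\emph{Step 1: The weights.} All forecasts lie in $I_k$, and every $Y_{i,k}$ is within $2$ of every forecast. By \eqref{eq:large}, all $r$'s and $s$'s are at most $M\ell_k\rho_k/2\le1/2$ in absolute value. Summing over awake pairs,
\[
\sum_{(A',j')}w_{A',j'}r_{A',k}=\frac{\ell_k}8\sum_i(Y_{i,k}-p_{i,k})\sum_{(A',j'):\,i\in A'}w_{A',j'}(q_{A',k}-p_{i,k})=0
\]
by the definition of $p_{i,k}$. Likewise, $\sum_{(i,j')}u_{i,j'}s_{i,k}=0$. These identities hold whatever the adversary sends. Apply Lemma~\ref{lem:prod} to odd and even blocks separately, with zero updates for pairs that are not awake. For every $i\in A$, this gives
\begin{equation}\label{eq:weights}
\sum_k(r_{A,k}-r_{A,k}^2)\le O(n\ln(Kj)),\qquad\sum_k(s_{i,k}-s_{i,k}^2)\le O(\ln(Kj)).
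\end{equation}

\emph{Step 2: The two audits.} The paths in $A$ are honest and have distinct endpoints. By \eqref{eq:large}, clipping does not affect their reports. So the $Y_{i,k}$, $i\in A$, are independent of each other and of the history up to time $t_{k-1}$. They have means $\mu_{b(i)}$ and variances at most $(\ell_k/4+3/\epsilon^2)/\ell_k^2\le1/\ell_k$.

Condition on that history. If $\mu\in I_k$, then $|\mu_{b(i)}-p_{i,k}|\le\Delta+2\rho_k\le4\rho_k$. Since $16n\ell_k\rho_k^2\le1$, Lemma~\ref{lem:step} applies to $r_{A,k}$. If $\mu\notin I_k$, its conclusion fails by at most $\frac34+\frac{n\ell_k}{16}\le n\ell_k$. Hoeffding's inequality gives $\Pr[\mu\notin I_k]\le2/t_{k-1}^2$, and $\sum_k\ell_k/t_{k-1}^2=O(1)$. Take expectations in the first part of \eqref{eq:weights} and divide by $n$:
\begin{equation}\label{eq:layer1}
\frac1n\sum_{i\in A}\sum_k\ell_k\E(p_{i,k}-\mu)^2\le\sum_k\ell_k\bigl[\E(q_{A,k}-\mu)^2+2\Delta^2\bigr]+O(\ln(Kj)).
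\end{equation}
The same argument applies to $s_{i,k}$, with the single variable $Y_{1,k}$, whose mean is exactly $\mu$. For each $i\in A$, it gives
\begin{equation}\label{eq:layer2}
\sum_k\ell_k\E(p_k-\mu)^2\le\sum_k\ell_k\E(p_{i,k}-\mu)^2+O(\ln(Kj)).
\end{equation}

\emph{Step 3: The honest coalition.} When $\mu\in I_k$, clipping to $I_k$ does not increase the error. Accounting for bias, sampling variance, privacy noise, and the event $\mu\notin I_k$,
\[
\E(q_{A,k}-\mu)^2\le\Delta^2+\frac{v_{\set S}}{t_{k-2}}+\frac{3k}{\epsilon^2t_{k-2}^2}+\frac2{t_{k-1}^2}.
\]
After multiplication by $\ell_k$, the last two terms sum to $O(\epsilon^{-2}\kappa(1)^{-1/2})=O(1)$. For $t$ in block $k$, we have $1/t_{k-2}-1/t\le2\ell_k/t_{k-2}^2$, and $\sum_k\ell_k^2/t_{k-2}^2=O(1)$. Averaging \eqref{eq:layer2} over $i\in A$ and using \eqref{eq:layer1} now proves \eqref{eq:claim}.

\emph{Step 4: An arbitrary window.} Let $\Lambda=\ln(K/\epsilon)+\ln\ln(3T_0)$, and let block $k_0$ contain $T_0$. Take the least $j$ with $2^j\ge\kappa(K)$ and $2^j>k_0$. Then $\ln(Kj)=O(\Lambda)$. Split $[T_0,T]$ into three parts.

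The first part precedes block $2^j$, and its total error is $O(\Lambda)$. Indeed, if $k_0\ge2\kappa(K)$, it lies in blocks $2^{j-1},\dots,2^j-1$, over which $\sum1/t=O(1)$. Then \eqref{eq:claim} for $\{a\}$ and $j-1$ gives the bound. Otherwise $2^j\le4\kappa(K)$. The agent uses its local mean until the first pair wakes up, and \eqref{eq:claim} for $\{a\}$ applies from then on. The error before block $2^j$ is thus at most $\frac14\ln t_{2^j}+O(\Lambda)=O(\Lambda)$.

The second part lies in the blocks $k\ge2^j$ with $2\rho_k\ge\Delta$, and is covered by \eqref{eq:claim}. Completing its last block adds at most $\ell_k(1/t_{k-1}+12\rho_k^2)=O(1)$ to the right-hand side.

In the third part $2\rho_k<\Delta$. Since $p_k\in I_k$, we have $\E(p_k-\mu)^2\le\Delta^2+2/t_{k-1}^2$ there.

Adding the three parts proves the first statement. The second follows with $\set S=\set S_a$ and $T_0=1$.
\end{IEEEproof}

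Because Theorem~\ref{thm:main} holds on every window, the agent can also profit from nearby means for as long as they are useful.

\begin{cor}\label{cor:dist}
Let the weights be equal and the variances be at most $\sigma^2$. Let $\Delta(n)$ be the $n$-th smallest value of $|\mu_b-\mu_a|$ over $b\in\set H_a$. For every $\delta\in(0,1]$, Audited-ColME satisfies
\[
\sum_{t=1}^T\E(\hat\mu_a^{(t)}-\mu_a)^2\le(1+\delta)\sum_{t=1}^T\min_{n\le|\set H_a|}\Bigl(\frac{\sigma^2}{nt}+3\Delta(n)^2\Bigr)+O\Bigl(\frac{\ln M}\delta\Bigl(\ln\frac{K_a}\epsilon+\ln\ln(3T)\Bigr)\Bigr).
\]
\end{cor}
\begin{IEEEproof}
Rounding $n$ down to the form $\lceil(1+\delta)^i\rceil$, $i\ge0$, loses a factor of at most $1+\delta$ and leaves $O(\delta^{-1}\ln M)$ values. Each resulting function is affine in $1/t$, so it is minimal on an interval of time. Apply Theorem~\ref{thm:main} on each interval.
\end{IEEEproof}

\begin{theorem}\label{thm:light}
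Let $\set S$ be a connected set of honest agents with a common mean $\mu$. Whatever the other agents do, Agreement-ColME satisfies, for all $a\in\set S$ and $T\ge2$,
\[
\sum_{t=1}^T\E(\hat\mu_a^{(t)}-\mu)^2\le\frac{\ln T}{\sum_{b\in\set S}\sigma_b^{-2}}+O(\sqrt{\ln T}).
\]
The implied constant depends only on $\epsilon$, $|\set S|$, and $\max_{b\in\set S}d_b$. The first term is zero if some $\sigma_b$ is zero.
\end{theorem}

\begin{IEEEproof}
In this proof, constants may depend on the three stated parameters. Fix an epoch $j$. Let $\langle f,g\rangle=\E\sum_tf^{(t)}g^{(t)}$, where $t$ runs over the rounds of the epoch up to $T$, and let $\|\cdot\|$ be the associated norm. Put $e_b=p_b-\mu$.

The updates of $b\in\set S$ satisfy the assumptions of Lemma~\ref{lem:prod}. Given the earlier rounds, $Z_b^{(t)}$ has mean $\mu$, while the advisers and $p_b^{(t)}$ are fixed. So each adviser $q$, with rate $\eta_q$, satisfies
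\begin{equation}\label{eq:vi}
\langle e_b,p_b-q\rangle\le\frac{\ln(d_b+2)}{\eta_q}+\eta_qB^2\|p_b-q\|^2 .
\end{equation}
We also have the identity
\begin{equation}\label{eq:id}
2\langle e_b,p_b-q\rangle=\|e_b\|^2-\|q-\mu\|^2+\|p_b-q\|^2 .
\end{equation}
Since $\eta_qB^2\le\frac14$, it follows that
\begin{equation}\label{eq:pyth}
\|e_b\|^2+\tfrac12\|p_b-q\|^2\le\|q-\mu\|^2+\frac{2\ln(d_b+2)}{\eta_q}.
\end{equation}

\emph{Agreement.} Let $p_c^-$ be $p_c$ delayed by one round, so that $\|p_c^--\mu\|^2\le\|e_c\|^2+1$. Let $b,c\in\set S$ be equal or adjacent. Add \eqref{eq:pyth} for $b$ with adviser $p_c^-$ to \eqref{eq:pyth} for $c$ with adviser $p_b^-$. The errors cancel, leaving $\|p_b-p_c^-\|=O(1)$. Hence $\|p_b-p_c\|\le\|p_b-p_c^-\|+\|p_c-p_c^-\|=O(1)$. By connectivity, $\|p_a-p_b\|=O(1)$ for all $b\in\set S$.

\emph{Aggregation.} In block $k\ge2$, $x_b$ differs from $\bar X_b^{(t_{k-1})}$ by $O(k/t_{k-1}^2)$ in mean square, and this is summable over all rounds. Let $\bar x=\sum_{b\in\set S}\lambda_bx_b$ be any convex combination, and put $v=\sum_b\lambda_b^2\sigma_b^2$. Replacing $1/t_{k-1}$ by $1/t$ as in Step 3 above, and using $\sum_t1/t=O(4^j)$, we get
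\begin{equation}\label{eq:xbar}
\|\bar x-\mu\|^2\le\Bigl(\bigl(v{\textstyle\sum_t}1/t\bigr)^{1/2}+O(1)\Bigr)^2\le v\sum_t\frac1t+O(2^j).
\end{equation}
In particular, $\|x_b-\mu\|=O(2^j)$. With $q=x_b$, \eqref{eq:pyth} shows that $\|e_b\|$ and $\|p_b-x_b\|$ are $O(2^j)$. Then \eqref{eq:vi} gives $\langle e_b,p_b-x_b\rangle\le O(2^j)$. By agreement and Cauchy--Schwarz,
\[
\langle e_a,p_a-x_b\rangle=\langle e_b,p_b-x_b\rangle+\langle p_a-p_b,p_b-x_b\rangle+\langle e_a,p_a-p_b\rangle\le O(2^j).
\]
Average this with the weights $\lambda_b$. By \eqref{eq:id}, $\|e_a\|^2\le\|\bar x-\mu\|^2+O(2^j)$. Choose $\lambda$ to minimize $v$, apply \eqref{eq:xbar}, and sum over the epochs with $4^j\le1+\ln T$.
\end{IEEEproof}

Thus, in cumulative MSE, two adjacent honest agents with the same mean and positive variances eventually beat local estimation at every privacy level.

\subsection{Benchmarks}
In this subsection the weights are equal. Protocols may use messages of any size, and may be told that all variances equal $1/8$.

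First, the coefficient $v_{\set S_a}$ cannot be lowered uniformly. Let the Byzantine agents be silent, let $n$ honest agents including $a$ sample from $\set D_\theta$, and let the others have fixed distributions. By \eqref{eq:vt}, the cumulative MSE of $a$, averaged over $\nu$, is at least $\sum_{t\le T}\beta_h(nt)$. This is asymptotic to $\ln T/((8+256h^2)n)$, and $h$ can be arbitrarily small. We now show that the additive term is optimal as well.

\begin{theorem}\label{thm:lower}
Fix a connected graph, an agent $a$, and any protocol.
\begin{enumerate}
\item If the protocol is $\epsilon$-DP, then $R_a(T)\ge c\ln(N_a/\epsilon)-C$ for some scenario and some $T$.
\item For every $T_0\ge256N_a$, there is a random scenario with $|\set S_a|=2$ in which
\[
\E(\hat\mu_a^{(t)}-\mu_a)^2\ge\bigl(1-CN_a^{-1/6}\bigr)\frac{\sigma_a^2}t\qquad\text{for all }T_0\le t\le(N_a-1)^{1/3}T_0 .
\]
\end{enumerate}
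\end{theorem}

\begin{IEEEproof}
Let $L=N_a-1$. Assign the $L$ midpoints of Lemma~\ref{lem:grid} bijectively to the nontrivial induced paths $Q$ from $a$. Write $\theta_Q$ and $\nu_Q$ for the midpoint and its mass.

\emph{A virtual network.} Create one node for every induced path $Q$ from $a$. It runs the program of the last vertex $b$ of $Q$, with independent coins. Its link toward a neighbor $b'$ of $b$ is wired as follows.
\begin{itemize}
\item If $b'$ immediately precedes $b$ on $Q$, the link leads to the path $Q$ with $b$ removed.
\item If appending $b'$ to $Q$ gives an induced path, the link leads to that path.
\item Otherwise, nothing is received on the link.
\end{itemize}
The result is a tree with root $(a)$. Every other node $Q$ receives independent samples from $\set D_{\theta_Q}$. The output of the root at time $t$ is then a fixed randomized function of the root's own $t$ samples.

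\emph{The scenarios.} For a nontrivial induced path $P$ from $a$, let the honest agents be exactly the vertices of $P$. The last vertex of each nontrivial prefix $Q$ of $P$ samples from $\set D_{\theta_Q}$, and $a$ samples from $\set D_{\theta_P}$. So $\set S_a$ consists of the two ends of $P$, and $v_{\set S_a}=1/16$.

Identify the honest agents with the prefixes of $P$, and let the adversary simulate all other virtual nodes. Since $P$ is induced, every edge between honest agents is a link of the tree. Every other edge at an honest agent leads to a Byzantine agent, which behaves on that edge as the wiring prescribes. By induction on the rounds, the view of $a$ is distributed as that of the virtual root with samples from $\set D_{\theta_P}$.

The rest of the virtual network does not depend on $P$. If $P$ is drawn with probability $\nu_P$, Lemma~\ref{lem:grid} therefore gives
\begin{equation}\label{eq:lower}
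\E(\hat\mu_a^{(t)}-\mu_a)^2\ge\beta_h(t)-\frac{4h^2(1+3h\sqrt t)}L\qquad\text{for all }t.
\end{equation}

\emph{Part 2.} Take $h^2=L^{1/6}/T_0\le L^{-5/6}/256$. In the stated window, $L^{1/6}\le h^2t\le L^{1/2}$. So $t$ times the right-hand side of \eqref{eq:lower} is at least
\[
\frac1{8+L^{-5/6}+\pi^2L^{-1/6}}-16L^{-1/4}\ge\frac18-O(L^{-1/6}).
\]

\emph{Part 1.} Take $h=1/16$, so that $\beta_h(t)=1/(9t+256\pi^2)$, and take $T=\lfloor L^{2/3}\rfloor$. The subtracted terms in \eqref{eq:lower} sum to $O(1)$. Some scenario thus has
\begin{equation}\label{eq:lowN}
R_a(T)\ge\Bigl(\frac19-\frac1{16}\Bigr)\ln T-O(1)\ge\frac1{50}\ln N_a-O(1).
\end{equation}
If $M\epsilon>1$, then $\ln(N_a/\epsilon)\le2\ln N_a$, and we are done.

Otherwise, let all agents be honest and sample from $\set D_\theta$, with $\theta\sim\nu$. Then $v_{\set S_a}\le1/16$. Clip the estimate to $[0,1]$. Replace the first $t$ samples of all agents other than $a$ by zero, one sample at a time. By DP, each replacement changes the conditional law of $\hat\mu_a^{(t)}$, given all samples, by at most $1-\mathrm e^{-\epsilon}\le\epsilon$ in total variation. The final estimator uses only the samples of $a$. By \eqref{eq:vt}, the average MSE of the original estimator is at least $\beta_h(t)-Mt\epsilon$. Summing up to $T=\lfloor(M\epsilon)^{-1/2}\rfloor$ gives a scenario with
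\begin{equation}\label{eq:lowe}
R_a(T)\ge\frac1{50}\ln\frac1{M\epsilon}-O(1).
\end{equation}
The larger of \eqref{eq:lowN} and \eqref{eq:lowe} is at least their average with weights $\frac23$ and $\frac13$. Since $N_a\ge M$, this average is at least $\frac1{150}\ln(N_a/\epsilon)-O(1)$.
\end{IEEEproof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give the characterization.

\begin{cor}\label{cor:minimax}
For every connected graph, every agent $a$, and every $\epsilon\in(0,1]$,
\[
c\ln\frac{N_a}\epsilon-C\ \le\ \inf_{\epsilon\text{-DP protocols}}\ \sup_{\text{scenarios},\,T}R_a(T)\ \le\ C\ln\frac{N_a}\epsilon .
\]
One protocol with one-bit messages attains the upper bound for all agents at once.
\end{cor}

\section{Examples}

\emph{Trees and complete graphs.} Here $N_a=M$. Any number of Byzantine agents then leaves a regret of $O(\ln(M/\epsilon))$.

\emph{Regular graphs.} On an $r$-regular graph, as used in \cite{Galante,Yak25}, $f$ Byzantine agents give $m_a\le rf$. The regret is $O(rf+\ln(M/\epsilon))$, and the algorithm need not know $f$.

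\emph{Chains of four-cycles.} Glue $d$ four-cycles in a chain at opposite corners. Place $a$ at one end, and attach a path to the other end to reach $M\ge3d+1$ vertices. Then $N_a\ge\max\{2^d,M\}$, and every scenario in the proof of Theorem~\ref{thm:lower} has $m_a\le4d+1$. So the bound $O(m_a+\ln(M/\epsilon))$ cannot be improved in general, even when all degrees are at most four. For $M=3d+1$, the minimax regret grows linearly in $M$. The adversary can then hold $a$ to essentially local accuracy while its sample size grows by a factor $2^{\Omega(M)}$.

We do not know whether the regret in Corollary~\ref{cor:minimax} can be attained with computation polynomial in $M$.

\end{document}
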